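# Limits of consistent estimation for the central tail-index subspace and its dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central tail-index subspace of Gardes and Podgorny is the smallest linear subspace through which a covariate acts on the tail index $\gamma$ of a heavy-tailed response. We ask which first-order assumptions are needed to estimate it. Throughout, the covariate has a convex compact support on which its density and $\gamma$ are bounded away from zero and infinity, and the slowly varying factor $\mathcal L$ is controlled uniformly in the covariate. Two further conditions are considered: upper semicontinuity of $\gamma$, and a uniform bound $|\ln\mathcal L(y,x)|=O(\lambda(\ln y))$ with a known concave function $\lambda(t)=o(t)$. When the dimension is known, a single estimator of the subspace is strongly consistent under either condition, and no consistent estimator exists if both are dropped. When both hold, the dimension can be recovered and the subspace is estimated at the rate $\lambda(\ln n)/\ln n$, which cannot be replaced by a faster sequence. If either is dropped, the dimension has no consistent estimator and the subspace has no guaranteed rate.

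**Keywords—** Tail-index, dimension reduction, consistency, lower bounds

## 1 Introduction

Consider a positive response $Y$ and a covariate $X$ with support $\mathcal X\subset\mathbb R^p$, $p\ge2$, such that
$$S(y,x):=\mathbb P(Y>y\mid X=x)=y^{-1/\gamma(x)}\mathcal L(y,x),\tag{1}$$
where $\mathcal L(\cdot,x)$ is slowly varying. Few observations carry information on the tail, so reducing the dimension of $X$ is especially useful here. Reductions that preserve the whole conditional tail were proposed by Gardes [9] and Aghbalou et al. [1]; see Engelke et al. [8] for a survey.

Gardes and Podgorny [10] ask only that the index be preserved. Their central tail-index (CTI) subspace $\mathcal S_0$ is the smallest subspace such that $\gamma(X)$ is a function of the projection of $X$ onto it. They estimate it by minimizing an average of local Hill estimators. Their consistency result assumes, among other things, that $q=\dim\mathcal S_0$ is known, that $\gamma$ is continuous, and that $\mathcal L(y,\cdot)$ has a uniform positive limit. It comes without a rate. They also propose a rule for choosing $q$, which is assessed by simulation.

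Related work relies on second-order conditions. Yoshida [16] obtains a polynomial rate for a single index with a smooth link in a Hall class. In similar classes, Yang [15] tests whether $q=0$, and Peng et al. [13] test parametric specifications of $\gamma$.

This paper determines how far one can go with first-order assumptions. We take $\mathcal X$ convex and compact, the density of $X$ and the function $\gamma$ bounded away from zero and infinity, and $\mathcal L$ uniformly slowly varying; this is model (M′) below. We then weaken two assumptions of [10].

- Continuity of $\gamma$ becomes upper semicontinuity, called (U).
- Convergence of $\mathcal L$ becomes the bound $|\ln \mathcal L(y,x)|=O(\lambda(\ln y))$ for a known envelope $\lambda$, called (E).

For $1\le q<p$, the answer is as follows.

| Assumed besides (M′) | Subspace, $q$ known | Best guaranteed rate | Dimension |
|---|---|---|---|
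| (U) and (E) | estimable | $\lambda(\ln n)/\ln n$ | estimable |
| (U) only | estimable | none | not estimable |
| (E) only | estimable | none | not estimable |
| neither | not estimable | none | not estimable |

In the last column, the unknown dimension ranges over $\{1,\dots,p\}$. The negative entries are stronger than minimax statements. Each estimator is defeated by one fixed distribution along a subsequence of sample sizes, even if the law of $X$ is known. To our knowledge, neither a consistency theorem for the CTI dimension nor these lower bounds have appeared before.

The difficulty is the phenomenon behind [10, Proposition 1]: a mixture of heavy tails inherits the largest index. Thin slabs carrying a heavier tail can therefore mask $\gamma$ in every neighbourhood. Our estimator avoids this by not estimating any tail index. Two balls that differ by a translation orthogonal to $\mathcal S_0$ contain the same mixture of indices, however irregular it is, so their exceedance counts can be compared directly.

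Several ideas are borrowed. Searching for directions of small variation is the principle of contour regression (Li et al. [12]). Comparable tails under a common index underlie Einmahl et al. [7]. In the lower bounds, we modify far tails in the spirit of Hall and Welsh [11], hide structure at a fine scale of the covariate in the spirit of Shah and Peters [14], and use a product prior as in Antos and Lugosi [2]. Our diagonal constructions are related to the topological criteria of Dembo and Peres [4] and Boeken et al. [3].

Section 2 sets out the model and shows that the population version of the dimension rule of [10] can select the orthogonal complement of $\mathcal S_0$. The estimators are studied in Section 3 and the lower bounds are stated in Section 4. Section 5 contains the proofs.

## 2 The model and its CTI subspace

### 2.1 Framework

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a couple satisfying the following model.

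**(M′)** The set $\mathcal X$ is convex and compact, with non-empty interior $\mathcal X^\circ$. The density $f$ of $X$ is bounded away from $0$ and $\infty$ on $\mathcal X$. Equation (1) holds with a Borel function $\gamma$ such that $0<\underline\gamma\le\gamma\le\bar\gamma<\infty$. Moreover, $\inf_xS(y,x)>0$ for every $y$, and for every $a>0$,
$$\lim_{y\to\infty}\sup_{x\in\mathcal X}\left|\frac{\mathcal L(ay,x)}{\mathcal L(y,x)}-1\right|=0 .$$

Let $\Pi_{\mathcal S}$ be the orthogonal projector onto a subspace $\mathcal S$, and let $\mathcal G_d$ be the set of $d$-dimensional subspaces of $\mathbb R^p$. We use the operator norm distance $\operatorname{dist}(\mathcal S,\mathcal S')=\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|$.

The CTI subspace $\mathcal S_0$ is the smallest $\mathcal S$ such that $\gamma(X)$ is almost surely a Borel function of $\Pi_{\mathcal S}X$. It always exists under (M′), by Lemma 1. This agrees with the definition in [10] when their function $\xi_B$ is read as the right endpoint of the law of $\gamma(X)$ given $B^\top X$.

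### 2.2 Two conditions

For $t\ge0$, put
$$\omega(t):=\sup_{x\in\mathcal X}|\ln\mathcal L(e^t,x)| .$$
Under (M′), $\omega$ is locally bounded and $\omega(t+1)\le\omega(t)+o(1)$. Hence $\omega(t)=o(t)$.

An *envelope* is a non-decreasing concave function $\lambda:[0,\infty)\to[1,\infty)$ with $\lambda(t)=o(t)$. We fix one in advance and set
$$\rho_n:=\lambda(\ln n)/\ln n .$$

**(U)** The function $\gamma$ is almost everywhere equal to an upper semicontinuous function.

**(E)** $\sup_{t\ge0}\omega(t)/\lambda(t)<\infty$.

Condition (U) covers all almost everywhere continuous functions. In (E), the value of the supremum is unknown. The choice $\lambda(t)=\sqrt{1+t}$ allows, for instance, factors $(1+\ln y)^{b(x)}$ with $b$ bounded.

We shall also refer to two conditions of [10]. Under (M′), their condition **(C.1)** says that $\gamma(X)$ has an absolutely continuous law. Their condition **(C.2)** says that $\mathcal L(y,x)/c(x)\to1$ uniformly in $x$, for a measurable $c$ bounded away from $0$ and $\infty$. Condition (C.2) implies (E) for every envelope, including $\lambda\equiv1$. The continuity condition (H.3) of [10] implies (U).

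### 2.3 An example on the choice of the dimension

For continuous $\gamma$ and a $p\times d$ matrix $B$ of rank $d$, let
$$\xi_B(B^\top x)=\max\{\gamma(z):z\in\mathcal X,\ B^\top z=B^\top x\}.$$
Let $c_d$ be the minimum over such $B$ of $\mathbb E[\xi_B(B^\top X)\mathbb 1_{\mathcal X_0}(X)]$, where $\mathcal X_0\subset\mathcal X^\circ$ is a compact set of positive probability.

The rule of [10] is an empirical version of $\min\{d\ge1:c_d\le c_{d+1}\}$. It is motivated by an assumption, called (A) there, which makes $c_d$ strictly decreasing up to $d=q$. This assumption can fail in a very simple model.

**Proposition 1.** *Let $p\ge4$, let $X$ be uniform on the unit ball, and take $\mathcal L=1$ for $y\ge1$ and $\gamma(x)=1+x_1^2+\dots+x_{p-1}^2$. Then $q=p-1$, but $c_1=\dots=c_{p-2}$. The population rule thus returns $d=1$, and the only line attaining $c_1$ is $\mathcal S_0^\perp$.*

## 3 Estimation of the CTI subspace and of its dimension

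### 3.1 The procedure

For a closed Euclidean ball $A$ and $t\ge0$, let
$$N_n(A,t):=\#\{i\le n:X_i\in A,\ Y_i>e^t\}.$$
Set $k_n:=n^{2/3}$. For a subspace $\mathcal S$, define
$$R_n(\mathcal S):=\sup\ \frac1{\lambda(t)}\ln\frac{N_n(A,t)\vee k_n}{N_n(A+v,t)\vee k_n}.$$
The supremum runs over all $t\ge0$, all $v\in\mathcal S^\perp$ and all balls $A$ of positive radius such that $A$ and $A+v$ lie in the convex hull of $X_1,\dots,X_n$. An empty supremum is $0$. Thus $R_n\ge0$ and $R_n(\mathbb R^p)=0$.

**Definition 1.** *For $0\le d\le p$, let $\widehat{\mathcal S}_{n,d}$ be a minimizer of $R_n$ over $\mathcal G_d$. The estimated dimension is*
$$\widehat q_n:=\min\{d:R_n(\widehat{\mathcal S}_{n,d})\le\rho_n^{-1/2}\}.$$

Minimizers exist and can be chosen measurably. Indeed, $R_n(\mathcal S)$ is determined by the responses and by the list of pairs of index sets cut out by admissible pairs $(A,A+v)$. There are finitely many possible lists. Each corresponds to a semi-algebraic set of values of $(X_1,\dots,X_n,\Pi_{\mathcal S})$, to which definable choice applies [6, Chapter 6].

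### 3.2 Main results

**Theorem 1.** *Assume (M′).*

*(i) If (U) or (E) holds, then $\operatorname{dist}(\widehat{\mathcal S}_{n,q},\mathcal S_0)\to0$ almost surely.*

*(ii) If both hold, then $\operatorname{dist}(\widehat{\mathcal S}_{n,q},\mathcal S_0)=O(\rho_n)$ almost surely. The same rate is obtained if $R_n$ is computed with the constant $1$ in place of $\lambda$.*

In particular, under (M′) and (C.2), consistency requires no regularity of $\gamma$ at all. For the dimension, each condition prevents one kind of error.

**Theorem 2.** *Assume (M′). Almost surely, for all large $n$, one has $\widehat q_n\ge q$ if (U) holds, and $\widehat q_n\le q$ if (E) holds. Under both conditions, $\widehat q_n=q$ eventually and $\operatorname{dist}(\widehat{\mathcal S}_{n,\widehat q_n},\mathcal S_0)=O(\rho_n)$ almost surely.*

## 4 Lower bounds

In this section the law of $X$ is any fixed law allowed by (M′), and it may be known to the statistician. A *model* is a distribution with this design that satisfies (M′) and (C.1).

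A model is *regular* if $\gamma$ is $C^\infty$ and (C.2) holds with a uniform remainder $O(y^{-\beta})$ for some $\beta>0$. Regular models satisfy (U) and (E). The first two results show that consistency on regular models forces failure elsewhere.

**Theorem 3.** *Let $1\le q<p$, and let $\widetilde{\mathcal S}_n$ be weakly consistent on all regular models with CTI dimension $q$. For any $\mathcal S_0,\mathcal S_1\in\mathcal G_q$, there is a model with CTI subspace $\mathcal S_0$ under which a subsequence of $\widetilde{\mathcal S}_n$ converges in probability to $\mathcal S_1$.*

**Theorem 4.** *Let $1\le q<q'\le p$, and let $\widetilde q_n$ be an integer-valued estimator that is weakly consistent on all regular models with CTI dimension $q$ or $q'$.*

*(i) There is a model with $\gamma\in C^\infty$ and CTI dimension $q$ such that $\limsup_n\mathbb P(\widetilde q_n=q')=1$.*

*(ii) There is a model with $\mathcal L=1$ for $y\geq1$ and CTI dimension $q'$ such that $\limsup_n\mathbb P(\widetilde q_n=q)=1$.*

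The last result concerns rates.

**Theorem 5.** *Let $1\le q<p$, let $\widetilde{\mathcal S}_n$ be any estimator, and let $0<r_n\to0$. In each of the following cases there is a model with CTI dimension $q$ and the stated properties such that*
$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{dist}(\widetilde{\mathcal S}_n,\mathcal S_0)>r_n\big)=1 .$$

*(i) If $r_n=o(\rho_n)$: $\gamma\in C^\infty$ and $\omega\le\lambda$. When $\lambda\equiv1$, (C.2) also holds.*

*(ii) For arbitrary $(r_n)$: $\gamma\in C^\infty$.*

*(iii) For arbitrary $(r_n)$: (C.2) holds with a constant function $c$.*

So under (C.1) and (C.2), no estimator can guarantee a rate faster than $1/\ln n$, even for a smooth index. Theorem 1 attains that rate with upper semicontinuity alone.

The direction of semicontinuity matters. The functions $\gamma$ built for Theorems 3, 4(ii) and 5(iii) are all lower semicontinuous.

## Conclusion

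Within (M′), either of (U) and (E) suffices to estimate a CTI subspace of known dimension, and they cannot both be dropped. Neither can be dropped if one wants the dimension or a rate. The criterion $R_n$ serves to show what is attainable, and we make no claim about its computational cost or its finite-sample behaviour. We have not studied non-convex supports or densities that are not bounded away from zero and infinity. The lower bounds do not contradict the results of [10] or [16], which use further assumptions.

## 5 Proofs

Write $\tau=1/\gamma$ and $\Pi_0=\Pi_{\mathcal S_0}$, and let $A(x,r)$ be the closed ball with centre $x$ and radius $r$. For a ball $A\subset\mathcal X$, put
$$\nu(A,t):=\mathbb P(X\in A,\,Y>e^t),\qquad G(A,t):=\ln\int_Ae^{-t\tau(z)}dz .$$
With $\bar\omega:=\omega+\sup_{\mathcal X}|\ln f|$, we have
$$|\ln\nu(A,t)-G(A,t)|\le\bar\omega(t)=o(t).\tag2$$
Since $\tau$ is almost everywhere a function of $\Pi_0x$,
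$$G(A+v,t)=G(A,t)\quad\text{if }v\perp\mathcal S_0\text{ and }A,\,A+v\subset\mathcal X.\tag3$$
For an envelope, $t/\lambda(t)$ is non-decreasing and $(a\wedge1)\lambda(t)\le\lambda(at)\le(a\vee1)\lambda(t)$ for $a>0$.

### 5.1 Preliminary results

**Lemma 1.** *Under (M′), the following hold.*

*(i) The CTI subspace exists.*

*(ii) If $w\notin\mathcal S_0^\perp$, there are $s\in\mathbb R$ and Lebesgue points $x,\,x+sw\in\mathcal X^\circ$ of $\tau$ with $\tau(x)<\tau(x+sw)$.*

*(iii) Suppose that $\tau$ is a function of $\Pi_{\mathcal S}x$ and that, on a set of positive measure, it equals a constant plus a non-negative quadratic form with kernel $\mathcal S^\perp$. Then $\mathcal S_0=\mathcal S$.*

**Proof –** (i) Let $\mathcal N$ be the linear space of vectors $v$ whose distributional derivative $\partial_v\tau$ vanishes on $\mathcal X^\circ$. If $\tau$ is almost everywhere a function of $\Pi_{\mathcal S}x$, then $\mathcal S^\perp\subset\mathcal N$.

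Conversely, the mollification of $\tau$ at scale $r$ is defined on the convex set of points at distance more than $r$ from the complement of $\mathcal X$. Its derivatives along $\mathcal N$ vanish, so it is a function of $\Pi_{\mathcal N^\perp}x$ on that set. Letting $r\to0$ along a sequence gives the same property for $\tau$ almost everywhere. Hence $\mathcal S_0=\mathcal N^\perp$.

(ii) Otherwise, $\tau(x+sw)=\tau(x)$ whenever both points are interior Lebesgue points. Every difference quotient along $w$ then vanishes almost everywhere, so $w\in\mathcal N$.

(iii) We have $\mathcal S^\perp\subset\mathcal N$. If $0\ne v\in\mathcal N$, then $\tau$ is almost everywhere constant on almost every line parallel to $v$. By Fubini's theorem, the quadratic form is constant on a set of positive length in one such line. Its value at $v$ is therefore zero, so $v\in\mathcal S^\perp$. ■

The sets $A\times(y,\infty)$ form a class of finite VC dimension $V$. By the Vapnik–Chervonenkis inequality [5, Theorem 12.5], the uniform deviation of the empirical measure on this class exceeds $\eta$ with probability at most $8(n+1)^Ve^{-n\eta^2/32}$. By the Borel–Cantelli lemma, almost surely $\sup_{A,t}|N_n-n\nu|\le k_n/2$ for large $n$. As $u\mapsto\ln(u\vee k_n)$ is $1/k_n$-Lipschitz, we then have
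$$\sup_{A,t}\big|\ln(N_n(A,t)\vee k_n)-\ln(n\nu(A,t)\vee k_n)\big|\le1/2 .\tag4$$
The sequence $(X_i)$ is almost surely dense in $\mathcal X$, so the convex hull of the sample eventually contains any given compact subset of $\mathcal X^\circ$. Lemmas 2 to 4 are stated on the event of probability one where these two facts hold.

**Lemma 2.** *Assume (M′), and let*
$$w_n:=1+\sup_{0\le t\le\bar\gamma\ln n}\bar\omega(t)/\lambda(t).$$
*Then $R_n(\mathcal S_0)\le2w_n$ for large $n$, and $w_n\rho_n\to0$. Under (E), $(w_n)$ is bounded.*

**Proof –** Let $v\perp\mathcal S_0$. For $t\le\bar\gamma\ln n$, equations (2), (3) and (4) bound the logarithm in the definition of $R_n$ by $1+2\bar\omega(t)$.

For $t>\bar\gamma\ln n$, every ball satisfies $n\nu(A,t)\le e^{\omega(\bar\gamma\ln n)}=n^{o(1)}$, which is eventually below $k_n$. The logarithm is then at most $1$, by (4). This proves the first claim.

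For any $\eta>0$ we have $\bar\omega(t)\le C_\eta+\eta t$, and so $w_n\le1+C_\eta+\eta(\bar\gamma\vee1)/\rho_n$. Since $\rho_n\to0$, it follows that $w_n\rho_n\to0$. The last claim is immediate. ■

**Lemma 3.** *Under (M′), for every $\eta>0$,*
$$\inf\{R_n(\mathcal S):\mathcal S\in\mathcal G_q,\ \operatorname{dist}(\mathcal S,\mathcal S_0)\ge\eta\}\to\infty .$$

**Proof –** Fix $M>0$ and $\mathcal S\in\mathcal G_q\setminus\{\mathcal S_0\}$. Lemma 1(ii) gives $v\perp\mathcal S$ and interior Lebesgue points $x$ and $x+v$ with $b:=\tau(x+v)-\tau(x)>0$. Choose $t$ such that $bt-2\bar\omega(t)>(M+1)\lambda(t)$.

For this fixed $t$, the difference $G(A(x,r),t)-G(A(x+v,r),t)$ tends to $bt$ as $r\to0$. By (2), we can fix $r$ so that both balls lie in $\mathcal X^\circ$ and
$$\ln\nu(A(x,r),t)-\ln\nu(A(x+v,r),t)>(M+1)\lambda(t).$$

The left side is continuous in $v$. The inequality therefore persists when $v$ is replaced by $(I-\Pi_{\mathcal S'})v$, for $\mathcal S'$ in a neighbourhood of $\mathcal S$. We take this neighbourhood small enough that all the balls stay in one compact subset of $\mathcal X^\circ$.

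The probabilities involved are bounded below, so $n\nu\ge k_n$ for large $n$. By (4), $R_n\ge M$ on the whole neighbourhood for large $n$. Finitely many such neighbourhoods cover the compact set in the statement. ■

Under (U), the divergence can be quantified. Put $\Delta(\mathcal S):=\|\Pi_0(I-\Pi_{\mathcal S})\|$. This equals $\operatorname{dist}(\mathcal S,\mathcal S_0)$ if $\dim\mathcal S=q$, and it equals $1$ if $\dim\mathcal S<q$.

**Lemma 4.** *Under (M′) and (U), there is $b_0>0$ such that, for large $n$ and all subspaces $\mathcal S$,*
$$R_n(\mathcal S)\ge b_0\,\Delta(\mathcal S)/\rho_n-2w_n .$$

**Proof –** We may assume $q\ge1$ and $\Delta:=\Delta(\mathcal S)>0$. A modification of $\tau$ on a null set leaves $G$ unchanged, so we take $\tau$ lower semicontinuous.

*Step 1: a gap in every direction of $\mathcal S_0$.* For a unit vector $u\in\mathcal S_0$, take $x$ and $s$ from Lemma 1(ii), and write $\tau(x+su)-\tau(x)=3b>0$. Choose $r>0$ such that:

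- the closed $3r$-neighbourhood of the segment $[x,x+su]$ lies in $\mathcal X^\circ$;
- $\tau\ge\tau(x)+2b$ on $A(x+su,2r)$, by semicontinuity;
- $\tau\le\tau(x)+b$ on at least half of $A(x,r)$, since $x$ is a Lebesgue point.

For every unit vector $u'\in\mathcal S_0$ with $|s|\,|u'-u|<r$ and every $t\ge0$, we get
$$G(A(x,r),t)-G(A(x+su',r),t)\ge bt-\ln2 .\tag5$$
By compactness, finitely many tuples $(u,x,s,r,b)$ suffice to cover all unit vectors $u'$ of $\mathcal S_0$. Let $\mathcal K\subset\mathcal X^\circ$ be the union of their closed $3r$-neighbourhoods.

*Step 2: transfer to a direction orthogonal to $\mathcal S$.* There are unit vectors $w\perp\mathcal S$ and $u'\in\mathcal S_0$ with $\Pi_0w=\Delta u'$. Take a tuple covering $u'$, and set
$$m:=\Big\lceil\frac{|s|}{r\Delta}\Big\rceil\le\frac{1+|s|/r}{\Delta},\qquad z_i:=x+\frac im\,su',\qquad v:=\frac{s}{m\Delta}\,w .$$
By (5) and telescoping, some $i<m$ satisfies
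$$G(A(z_i,r),t)-G(A(z_{i+1},r),t)\ge bt/m-\ln2 .$$
Now $|v|\le r$ and $z_i+v-z_{i+1}\perp\mathcal S_0$. By (3), we may replace $z_{i+1}$ by $z_i+v$.

We have thus found $v\perp\mathcal S$ and balls $A,\,A+v\subset\mathcal K$, with radius in a fixed finite set, such that
$$G(A,t)-G(A+v,t)\ge b_1\Delta t-\ln2 .$$
Here $b_1>0$ depends neither on $\mathcal S$ nor on $t$.

*Step 3: choice of the threshold.* Take $t=\underline\gamma(\ln n)/4$. By (2), both balls satisfy $n\nu\ge n^{3/4-o(1)}\ge k_n$ for large $n$, uniformly in $\mathcal S$. Then (2) and (4) give
$$R_n(\mathcal S)\ge\frac{b_1\Delta t-\ln2-1-2\bar\omega(t)}{\lambda(t)}\ge b_1\Big(\frac{\underline\gamma}4\wedge1\Big)\frac{\Delta}{\rho_n}-2w_n .\qquad ■$$

The next lemma is a standard averaging argument. It says that a fixed test cannot distinguish rapid oscillation from mixing. We write $\|P-Q\|$ for the total variation distance and use $\|P^n-Q^n\|\le n\|P-Q\|$.

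**Lemma 5.** *Let $K(\cdot\mid x,u)$ be a probability kernel that is $1$-periodic in $u\in\mathbb R$. Assume that it is either constant in $u$ on each of finitely many intervals partitioning $[0,1)$, or Lipschitz in $u$ for total variation, uniformly in $x$. Fix a unit vector $e$. Let $P_m$ and $\bar P$ have design $f$ and conditional laws $K(\cdot\mid x,me^\top x)$ and $\int_0^1K(\cdot\mid x,u)\,du$, respectively. Then, for every $n$ and every Borel set $\mathcal E$,*
$$P_m^n(\mathcal E)\to\bar P^n(\mathcal E)\quad\text{as }m\to\infty .$$

**Proof –** In the first case, $P_m^n(\mathcal E)$ is a finite sum of terms
$$\int\Phi(x_1,\dots,x_n)\prod_{i=1}^n\mathbb 1_{J_i}(\{me^\top x_i\})\,dx_1\cdots dx_n .$$
Here $\{\cdot\}$ is the fractional part, the $J_i$ are intervals of the partition, and $\Phi$ is integrable and does not depend on $m$.

Such a term tends to $\prod_i|J_i|\int\Phi$. When $\Phi$ is a product of functions of the single $x_i$, this is the Riemann–Lebesgue lemma for periodic functions. The general case follows by linearity and density in $L^1$. The limits add up to $\bar P^n(\mathcal E)$.

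In the second case, approximate $K$ uniformly within $\eta$ by a kernel of the first kind. This changes both probabilities by at most $n\eta$, whatever $m$ is. ■

### 5.2 Proofs of the results of Sections 2 and 3

**Proof of Proposition 1 –** Let $e_1,\dots,e_p$ be the coordinate vectors. By Lemma 1(iii), $\mathcal S_0=e_p^\perp$.

If $d\le p-2$, then $\ker B^\top$ contains a non-zero vector orthogonal to $e_p$. Along this vector, any point $z$ of a fibre can be moved to the unit sphere without changing $z_p$. Since $\gamma(z)=1+|z|^2-z_p^2$, we obtain
$$\xi_B(B^\top x)=2-\min\{z_p^2:z\in\mathcal X,\ B^\top z=B^\top x\}.$$

If $e_p\in\operatorname{span}(B)$, this equals $2-x_p^2$. Otherwise, $\ker B^\top$ contains a vector with non-zero last coordinate, and the value exceeds $2-x_p^2$ at every interior $x$ with $x_p\ne0$. Hence $c_d=\mathbb E[(2-(e_p^\top X)^2)\mathbb 1_{\mathcal X_0}(X)]$ for $1\le d\le p-2$. The minimum is attained exactly when $e_p\in\operatorname{span}(B)$. ■

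**Proof of Theorem 1 –** By Lemma 2, $R_n(\widehat{\mathcal S}_{n,q})\le2w_n$ eventually. Under (E) this is bounded, and Lemma 3 gives consistency. Under (U), Lemma 4 gives
$$\operatorname{dist}(\widehat{\mathcal S}_{n,q},\mathcal S_0)\le4w_n\rho_n/b_0\to0 .\tag6$$
Under both conditions the right side is $O(\rho_n)$.

Inequality (6) does not use (E), so it also applies to the criterion computed with the constant envelope. Its right side is then a constant times $(1+\sup_{t\le\bar\gamma\ln n}\bar\omega(t))/\ln n$. This is again $O(\rho_n)$ under (E). ■

**Proof of Theorem 2 –** Under (E), $R_n(\mathcal S_0)$ is bounded while $\rho_n^{-1/2}\to\infty$. Hence $\widehat q_n\le q$ eventually.

Under (U), Lemmas 2 and 4 show that, for large $n$, every $\mathcal S$ with $\dim\mathcal S<q$ satisfies $R_n(\mathcal S)\ge b_0/(2\rho_n)>\rho_n^{-1/2}$. Hence $\widehat q_n\ge q$ eventually. The rate follows from Theorem 1. ■

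### 5.3 Proofs of the lower bounds

We first fix the notation shared by the constructions.

*Quadratic rates.* Choose $\kappa>0$ with $\kappa|x|^2\le1$ on $\mathcal X$, and put $\varphi_{\mathcal S}(x):=\kappa|\Pi_{\mathcal S}x|^2\in[0,1]$. In every model below, $\mathcal X$ splits, up to a null set, into countably many Borel sets on each of which $\tau$ is a non-constant polynomial. Hence (C.1) holds.

*Hazard functions.* For a Borel function $h:[0,\infty)\times\mathcal X\to[1,4]$, let $P[h]$ be the law with design $f$ and
$$S(e^t,x)=\exp\Big(-\int_0^th(s,x)\,ds\Big),\qquad t\ge0 .$$
If $h(t,\cdot)\to\tau$ uniformly as $t\to\infty$, then $P[h]$ satisfies (M′) with $\gamma=1/\tau$. Moreover,
$$h=h'\text{ on }[0,T)\times\mathcal X\quad\Longrightarrow\quad\|P[h]-P[h']\|\le e^{-T}.\tag7$$

*Thin slabs.* For unit vectors $e$, the variables $e^\top X$ have uniformly bounded densities and supports. There is therefore $C_0\ge1$ such that the open sets $F(e,m,\varepsilon):=\{x:0<\{me^\top x\}<\varepsilon\}$ satisfy
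$$\mathbb P(X\in F(e,m,\varepsilon))\le C_0\varepsilon\tag8$$
for all unit $e$, all integers $m\ge1$ and all $\varepsilon\in(0,1)$.

*Sequences.* Put $a_j:=1+2^{-j}$ and $\delta_j:=2^{-j-1}$, so that $a_j+\delta_j=a_{j-1}-\delta_j$. Sample sizes $1=n_0<n_1<\cdots$ will be chosen inductively. Once $n_{j-1}$ is known, set $\varepsilon_j:=2^{-j-1}/(C_0n_{j-1})$. Then
$$C_0\sum_{i>j}\varepsilon_i\le2^{-j-1}/n_j,\qquad j\ge0 .\tag9$$

**Proof of Theorem 3 –** Fix a unit vector $e\in\mathcal S_0$. Put $\tau_0:=3+\varphi_{\mathcal S_0}$ and, for $j\ge1$,
$$\sigma_j:=a_j+\delta_j\varphi_{\mathcal S_1},\qquad\tau_j:=a_j+\delta_j\varphi_{\mathcal S_0}.$$

*Induction.* Start with $H_0=h_0:=\tau_0$. Suppose that $n_{j-1}$ and a hazard function $H_{j-1}\ge a_{j-1}$ have been constructed, and let
$$Q_j:=(1-\varepsilon_j)P[H_{j-1}]+\varepsilon_jP[\sigma_j].$$
Its conditional survival function at $e^t$ is $e^{-t\sigma_j(x)}(\varepsilon_j+O(e^{-\delta_jt}))$, uniformly in $x$. Thus $Q_j$ is regular, with CTI subspace $\mathcal S_1$. By consistency, there is $n_j>n_{j-1}$ such that the event
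$$\mathcal E_j:=\{\operatorname{dist}(\widetilde{\mathcal S}_{n_j},\mathcal S_1)\le1/j\}$$
satisfies $Q_j^{n_j}(\mathcal E_j)\ge1-1/j$.

Put $t_j:=\ln(jn_j)$. Let $h_j(t,\cdot)$ equal $\sigma_j$ for $t<t_j$ and $\tau_j$ for $t\ge t_j$. By (7), replacing $P[\sigma_j]$ by $P[h_j]$ in $Q_j$ lowers the probability of $\mathcal E_j$ by at most $1/j$.

Let $H_j$ equal $h_j$ on $F_j:=F(e,m_j,\varepsilon_j)$ and $H_{j-1}$ elsewhere. By Lemma 5, we can choose $m_j$ so large that
$$P[H_j]^{n_j}(\mathcal E_j)\ge1-3/j .$$
Since $H_j\ge a_j$, the induction can continue.

*The limit.* Let $J(x):=\sup\{j\geq1:x\in F_j\}$, with $\sup\emptyset=0$. By (8) and (9), $J(X)$ is almost surely finite and $\mathbb P(J(X)=0)\ge1/2$. Set $h_\infty=\tau_\infty:=1$, and define
$$H(t,x):=h_{J(x)}(t,x),\qquad\tau(x):=\tau_{J(x)}(x).$$
We have
$$\sup_x|H(t,x)-\tau(x)|\le\sup\{\delta_j:t_j>t\}\to0,$$
so $P[H]$ satisfies (M′).

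The function $\tau$ depends only on $\Pi_{\mathcal S_0}x$ and equals $\tau_0$ on $\{J=0\}$. By Lemma 1(iii), the CTI subspace is $\mathcal S_0$. Also, $\gamma$ is the supremum of $1/\tau_0$ and the functions $\mathbb 1_{F_j}/\tau_j$, so it is lower semicontinuous.

Finally, $H=H_j$ outside $\bigcup_{i>j}F_i$. By (8) and (9),
$$P[H]^{n_j}(\mathcal E_j)\ge1-3/j-2^{-j-1}\to1 .\qquad ■$$

**Proof of Theorem 4 –** Fix subspaces $\mathcal S\subset\mathcal S'$ of dimensions $q$ and $q'$.

(i) Put $t_0=0$, and suppose that $h$ has been defined for $t<t_{j-1}$. Extend it by $1+\varphi_{\mathcal S}+\varphi_{\mathcal S'}/j$ for all $t\ge t_{j-1}$, and call the resulting law $Q_j$. Its slowly varying factor does not depend on $y$ beyond $e^{t_{j-1}}$. So $Q_j$ is regular, and its CTI subspace is $\mathcal S'$ by Lemma 1(iii).

Choose $n_j>n_{j-1}$ with $Q_j^{n_j}(\widetilde q_{n_j}=q')\ge1-1/j$. Put $t_j:=\ln(jn_j)$, and keep the extension on $[t_{j-1},t_j)$ only.

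The function $h$ defined in this way converges uniformly to $1+\varphi_{\mathcal S}$. Thus $P[h]$ has a smooth index and CTI dimension $q$. By (7), $P[h]^{n_j}(\widetilde q_{n_j}=q')\ge1-2/j$.

(ii) Repeat the induction in the proof of Theorem 3 with a unit vector $e\in\mathcal S'$ and
$$\tau_0:=3+\varphi_{\mathcal S'},\qquad\sigma_j=\tau_j:=1+\varphi_{\mathcal S}\quad(j\ge1),\qquad\mathcal E_j:=\{\widetilde q_{n_j}=q\}.$$
The bound $H_{j-1}\ge a_{j-1}$ served only to show that $Q_j$ is regular, which we now check directly. The index of $Q_j$ is $1/(1+\varphi_{\mathcal S})$. Its slowly varying factor is $1$ on $\bigcup_{i<j}F_i$ and $\varepsilon_j+O(y^{-1})$ elsewhere. So $Q_j$ is regular with CTI dimension $q$.

Let $\tau$ equal $1+\varphi_{\mathcal S}$ on the open set $\bigcup_jF_j$, and $\tau_0$ elsewhere. The law $P[\tau]$ has $\mathcal L=1$ for $y\ge1$, and its CTI subspace is $\mathcal S'$ by Lemma 1(iii). As before, $P[\tau]^{n_j}(\mathcal E_j)\ge1-3/j-2^{-j-1}$. ■

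**Proof of Theorem 5 –** For $\theta\in[0,1]$, let $B_\theta$ have the columns
$$u_\theta:=e_1\cos\theta+e_p\sin\theta,\quad e_2,\ \dots,\ e_q,$$
and let $\mathcal S(\theta)$ be their span. Then
$$\tfrac12|\theta-\theta'|\le\operatorname{dist}(\mathcal S(\theta),\mathcal S(\theta'))=|\sin(\theta-\theta')|\le|\theta-\theta'| .\tag{10}$$

*Parts (i) and (ii).* Put $t_j:=2\ln n_j$. In case (i), set $\eta_j:=2^{-j}\lambda(t_j)/t_j$, which is at least $2^{-j-1}\rho_{n_j}$. In case (ii), set $\eta_j:=2^{-j}$. In both cases $(n_j)$ can be chosen so that $\eta_j\le2^{-j}$ and $r_{n_j}\le\eta_j/j$.

For $U=(U_j)\in[0,1]^{\mathbb N}$, let
$$\theta_U(t):=\sum_{j:\,t_j\le t}\eta_jU_j,\qquad h_U(t,x):=1+\varphi_{\mathcal S(\theta_U(t))}(x).$$
Put $\mathcal S_U:=\mathcal S(\theta_U(\infty))$ and $\tau_U:=1+\varphi_{\mathcal S_U}$. By (10),
$$|h_U(t,x)-\tau_U(x)|\le\sum_{j:\,t_j>t}\eta_j .$$
Hence $P[h_U]$ is a model with a smooth index and CTI subspace $\mathcal S_U$.

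In case (i), the monotonicity of $\lambda(t)$ and of $t/\lambda(t)$ gives
$$\omega(t)\le\sum_j\eta_j\,(t\wedge t_j)\le\sum_j2^{-j}\lambda(t)=\lambda(t).$$
If moreover $\lambda\equiv1$, then $\int_t^\infty|h_U-\tau_U|\,ds\le\sum_{j:\,t_j>t}2^{-j}\to0$, which yields (C.2).

Now let the $U_j$ be independent and uniform, and set
$$\pi_j(U):=P[h_U]^{n_j}\big(\operatorname{dist}(\widetilde{\mathcal S}_{n_j},\mathcal S_U)\le r_{n_j}\big).$$
Replace $U_j$ by $0$ in the law of the sample, but not in $\mathcal S_U$. By (7), this changes $\pi_j(U)$ by at most $1/n_j$.

After this replacement, $U_j$ is independent of the sample and of the other coordinates. Given those, (10) confines the values of $U_j$ for which the event occurs to a set of diameter at most $4r_{n_j}/\eta_j$. Therefore $\mathbb E\pi_j(U)\le1/n_j+4/j$. By Fatou's lemma, $\liminf_j\pi_j(U)=0$ for almost every $U$, and any such $U$ gives the required model.

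*Part (iii).* We insert thin slabs with a heavier tail, under which a small rotation of the subspace can be compensated exactly by a small change in $\mathcal L$.

Let $\chi(t,a):=ae^{-at}$. For Borel functions $\tau(x)\in[1,4]$ and $\ell(t,x)\in[1/2,2]$, define a law $P[\tau,\ell]$ with design $f$ as follows. Given $X=x$, the variable $\ln Y$ has the sub-probability density $\frac12\chi(t,\tau(x))\ell(t,x)$ on $(0,\infty)$. The remaining mass of $Y$ is uniform on $(0,1)$. Since $\int_0^\infty|\partial_a\chi|\,dt\le2$ for $a\ge1$,
$$\|P[\tau,\ell]-P[\tau',\ell']\|\le2\,\mathbb E|\tau(X)-\tau'(X)|+\tfrac12\|\ell-\ell'\|_\infty .\tag{11}$$

*Step 1: the averaged law.* The functions $g_j$ below are defined on $\{z\in\mathbb R^q:\kappa|z|^2\le1\}$. Start with
$$g_0(z):=3+\kappa|z|^2,\qquad\ell_0:=1,\qquad I_0:=[0,1],\qquad\theta_0:=0 .$$
Suppose that we have $n_{j-1}$, a continuous function $g_{j-1}$ with values in $[a_{j-1},4]$, a weight with $|\ln\ell_{j-1}|\le\sum_{i<j}\varepsilon_i$, and a point $\theta_{j-1}$ in a non-degenerate compact interval $I_{j-1}$. Note that $\sum_i\varepsilon_i\le1/2$, so all such weights lie in $[1/2,2]$.

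Let $\psi_j$ be the continuous $1$-periodic function that equals $4$ on $[\varepsilon_j,1]$, equals $a_j$ at $\varepsilon_j/2$, and is affine on $[0,\varepsilon_j/2]$ and on $[\varepsilon_j/2,\varepsilon_j]$. Put
$$\bar\chi_{j,\theta}(t,x):=\int_0^1\chi\big(t,\ g_{j-1}(B_\theta^\top x)\wedge\psi_j(u)\big)\,du,$$
$$D_j(\theta):=\sup_{x\in\mathcal X}\big|g_{j-1}(B_\theta^\top x)-g_{j-1}(B_{\theta_{j-1}}^\top x)\big| .$$

We have $\psi_j\le a_j+\delta_j$ on a subset of $[0,1]$ of some measure $\mu_j>0$. Hence $\bar\chi_{j,\theta}\ge\mu_je^{-(a_{j-1}-\delta_j)t}$.

For two values of $\theta$, the rates inside the integral are either equal or both in $[a_{j-1},4]$. On that interval, $|\partial_a\chi|\le(1+4t)e^{-a_{j-1}t}$. It follows that
$$\left|\ln\frac{\bar\chi_{j,\theta_{j-1}}(t,x)}{\bar\chi_{j,\theta}(t,x)}\right|\le\mu_j^{-1}(1+4t)e^{-\delta_jt}D_j(\theta).\tag{12}$$

By uniform continuity, $D_j(\theta)\to0$ as $\theta\to\theta_{j-1}$. We can thus choose a non-degenerate compact interval $I_j\subset I_{j-1}$ containing $\theta_{j-1}$ such that:

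- its length is at most $2^{-j}\wedge r_{n_{j-1}}$;
- for all $\theta\in I_j$ and $t\ge0$, both $D_j(\theta)$ and the right side of (12) are at most $\varepsilon_j$.

Let $Q_j$ be the law defined as above from the sub-probability density $\frac12\bar\chi_{j,\theta_{j-1}}\ell_{j-1}$.

*Step 2: choice of the rotation.* Take $j$ distinct points of $I_j$. Choose $n_j>n_{j-1}$ so large that the corresponding subspaces are pairwise more than $4r_{n_j}$ apart. The $j$ events $\{\operatorname{dist}(\widetilde{\mathcal S}_{n_j},\mathcal S(\theta))\le2r_{n_j}\}$ are then disjoint. One of them, say $\mathcal E_j$ with $\theta=\theta_j$, satisfies $Q_j^{n_j}(\mathcal E_j)\le1/j$. Define
$$\ell_j:=\ell_{j-1}\frac{\bar\chi_{j,\theta_{j-1}}}{\bar\chi_{j,\theta_j}},\qquad g_j(z):=g_{j-1}(z)\wedge\psi_j(m_jz_1),\qquad P_j:=P\big[g_j(B_{\theta_j}^\top\cdot),\ell_j\big].$$

The law $P_j$ is of the form considered in Lemma 5, with $e=u_{\theta_j}$ and a kernel that is Lipschitz in the phase. Its averaged sub-probability density is
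$$\tfrac12\bar\chi_{j,\theta_j}\ell_j=\tfrac12\bar\chi_{j,\theta_{j-1}}\ell_{j-1},$$
which is that of $Q_j$. We can therefore fix $m_j$ such that $P_j^{n_j}(\mathcal E_j)\le2/j$. The induction hypotheses now hold at rank $j$.

*Step 3: the limit.* The intervals $I_j$ shrink to a point $\theta_\infty$. The functions $g_j$ decrease to a function $g_\infty\ge1$, and the $\ell_j$ converge uniformly to a weight $\ell_\infty$. Put $\tau(x):=g_\infty(B_{\theta_\infty}^\top x)$ and $P:=P[\tau,\ell_\infty]$. The index $1/\tau$ is an increasing limit of continuous functions, hence lower semicontinuous.

By (12), the bound $D_j\le3$ and dominated convergence,
$$\sup_x|\ln\ell_\infty(t,x)|\le\sum_j\min\big\{\varepsilon_j,\ 3\mu_j^{-1}(1+4t)e^{-\delta_jt}\big\}\to0\quad\text{as }t\to\infty .$$
Consequently,
$$\mathcal L(e^t,x)=\tfrac12\int_0^\infty\chi(s,\tau(x))\,\ell_\infty(t+s,x)\,ds\to\tfrac12$$
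uniformly in $x$. So (C.2) and (M′) hold.

Let $F_i:=F(u_{\theta_\infty},m_i,\varepsilon_i)$. By (8) and (9), almost every $x$ lies in finitely many $F_i$. At such a point, $\tau$ is given by $g_0$ or by a non-constant affine piece of some $\psi_i$, which gives (C.1). Outside $\bigcup_iF_i$, that is, with probability at least $1/2$, we have $\tau=3+\varphi_{\mathcal S(\theta_\infty)}$. By Lemma 1(iii), $\mathcal S_0=\mathcal S(\theta_\infty)$.

It remains to compare $P$ with $P_j$. Since $\theta_\infty\in I_{j+1}$,
$$|\tau(x)-g_j(B_{\theta_j}^\top x)|\le\varepsilon_{j+1}+3\sum_{i>j}\mathbb 1_{F_i}(x).$$
Also, $\|\ell_\infty-\ell_j\|_\infty\le2\sum_{i>j}\varepsilon_i$. Equations (8), (9) and (11) then give $n_j\|P-P_j\|\le9\cdot2^{-j-1}$.

Finally, $\theta_j$ and $\theta_\infty$ both lie in $I_{j+1}$, so $\operatorname{dist}(\mathcal S(\theta_j),\mathcal S_0)\le r_{n_j}$. Therefore
$$P^{n_j}\big(\operatorname{dist}(\widetilde{\mathcal S}_{n_j},\mathcal S_0)\le r_{n_j}\big)\le P^{n_j}(\mathcal E_j)\le2/j+9\cdot2^{-j-1}\to0 .\qquad ■$$

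## References

[1] Aghbalou, A., Portier, F., Sabourin, A. and Zhou, C. (2024). Tail inverse regression: dimension reduction for prediction of extremes, *Bernoulli*, **30**, 503–533.

[2] Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning, *Machine Learning*, **30**, 31–56.

[3] Boeken, P., Skapinakis, E., Genin, K. and Mooij, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946.

[4] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing, *The Annals of Statistics*, **22**, 106–117.

[5] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer.

[6] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*, Cambridge University Press.

[7] Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes, *Journal of the Royal Statistical Society B*, **78**, 31–51.

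[8] Engelke, S., Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory, arXiv:2605.01909.

[9] Gardes, L. (2018). Tail dimension reduction for extreme quantile estimation, *Extremes*, **21**, 57–95.

[10] Gardes, L. and Podgorny, A. (2024). Dimension reduction for the estimation of the conditional tail-index, preprint hal-04589742. Statements and labels are quoted from this version.

[11] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation, *The Annals of Statistics*, **12**, 1079–1084.

[12] Li, B., Zha, H. and Chiaromonte, F. (2005). Contour regression: a general approach to dimension reduction, *The Annals of Statistics*, **33**, 1580–1616.

[13] Peng, L., Li, S. and Song, X. (2026). Neyman orthogonalized specification tests for conditional tail index models, arXiv:2611.07219.

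[14] Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure, *The Annals of Statistics*, **48**, 1514–1538.

[15] Yang, T.T. (2026). Testing tail-index homogeneity via exceedance-covariate independence, arXiv:2610.21019.

[16] Yoshida, T. (2022). Single-index models for extreme value index regression, arXiv:2203.05758.
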